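# AN EXACT ADAPTIVE FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR LINEAR AND SEPARABLE CONVEX QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The adaptive infeasible interior-point algorithm of Asadi, Mansouri and Zangiabadi finds an $\varepsilon$-solution of a linear optimization problem with $n$ variables in $O(n\log(C/\varepsilon))$ iterations, where $C$ depends on the data. We give an algorithm that finds an exact primal-dual optimal solution, whenever one exists, in $O(n^{3/2}\log^3 n\,\log(n\kappa_A))$ iterations. Here $\kappa_A$ is the circuit imbalance of the constraint matrix, arithmetic is exact over the reals, and an iteration is a full-Newton step on a block-diagonal auxiliary problem with $O(n)$ variables. The bound holds for every separable convex quadratic objective. It does not depend on the right-hand side, the linear costs or the quadratic coefficients. In particular, the optimal solution of a linear problem that is nearest to a given point is found within the same bound.

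*2010 Mathematics Subject Classification.* 90C51, 90C05, 90C20.

*Key words and phrases.* linear optimization, quadratic optimization, infeasible interior-point method, adaptive updating, circuit imbalance.

## 1. Introduction

Interior-point methods (IPMs) for linear optimization (LO) go back to Karmarkar [10]. Infeasible IPMs (IIPMs) dispense with a feasible starting point, and full-Newton steps were brought into this setting by Roos [13]. His centering steps were removed in [11, 14]. Asadi, Mansouri and Zangiabadi [2] then let the barrier update parameter $\theta$ vary with the iterate. By their Theorem 3.9, if some optimal solution satisfies $\|x^*+s^*\|\le\zeta$, an $\varepsilon$-solution is reached in

$$
O\left(n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right)\tag{1}
$$

iterations, where $r_b^0,r_c^0$ are the initial residuals. The factor $n$ can be lowered to $\sqrt n$ with artificial variables [9, 18], although the conjecture that would have given this for Roos's algorithm is false [7]. All these bounds grow without limit as $\varepsilon\to0$.

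Bounds that depend only on the constraint matrix $A\in\mathbb R^{m\times n}$ begin with Tardos [15]. Vavasis and Ye [16] solve LO exactly in $O(n^{3.5}\log(\bar\chi_A+n))$ iterations, where $\bar\chi_A$ is a condition number within a factor $n$ of the circuit imbalance $\kappa_A$. Dadush, Huiberts, Natura and Végh [3] reduce the polynomial factor to $n^{2.5}\log n$, and instance-wise bounds are given in [1]. Dadush, Natura and Végh [4] use $O(mn)$ approximate solves, which for $m$ proportional to $n$ again means about $n^{2.5}\log(n\kappa_A)$ Newton steps.

Less is known for quadratic objectives. The algorithm of Granot and Skorin-Kapov [6] for strictly convex problems depends on the size of the quadratic coefficients. That of Hochbaum and Shanthikumar [8] for separable problems depends on $\log(1/\varepsilon)$. Végh [17] removed both dependencies for separable quadratic network flows. We know of no such result for general $A$.

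We prove that solvable linear and separable convex quadratic problems can be solved exactly in $O(n^{3/2}\log^3n\,\log(n\kappa_A))$ full-Newton steps on auxiliary problems (Theorem 3.11). This removes $\varepsilon$, $\zeta$ and the residuals from (1). For $m$ proportional to $n$, it improves the bounds of [3, 4, 16] by at least a factor $n$, up to logarithms. It also extends them to arbitrary separable convex quadratic terms. A recent preprint [19] announces $O(nm^2+m^{50})$ operations for LO, with no dependence on $\kappa_A$. We do not remove that dependence, but our polynomial has much lower degree.

The method keeps upper bounds on the optimal values $x_j^*$ and $s_j^*$. A short run of an IIPM at a primal scale $\xi$ and a dual scale $\eta$ shows, for each $j$, that $x_j^*$ is not much larger than $\xi$ or that $s_j^*$ is not much larger than $\eta$. An optimal solution has at most $n$ scales, but it may have of the order of $n^2$ pairs of scales. One major iteration treats all pairs that have become accessible, so $O(n)$ major iterations suffice. Quadratic terms are removed by a recursion on their median coefficient.

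Several ingredients are borrowed. The perturbed problems are those of [13]. Deciding variables by proximity comes from [4, 8, 15], and working on ordered layers of variables comes from [16]. Lemma 3.5 is a quantitative form of Minty's painting argument [12].

The remainder of this section fixes the problem and recalls facts about $\kappa_A$. Section 2 presents the algorithm and Section 3 analyzes it. Section 4 draws consequences, and Section 5 concludes.

Products, quotients and inequalities of vectors are taken componentwise, and $e=(1,\dots,1)^T$. We write $\|\cdot\|$ for the 2-norm and $\operatorname{dist}$ for distance in the $\infty$-norm. A *cell* is a pair $(\xi,\eta)$ of nonnegative reals. Operations on reals, including square roots, are exact and have unit cost.

### 1.1. The problem and its central path

Let $A$ have rank $m$, and let $n\ge2$. Partition the indices into a set $D$ of *linear* indices and a set $E$ of *quadratic* indices, with $q_j>0$ for $j\in E$. We study

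$$
(P)\qquad \min\Big\{c^Tx+\tfrac12\sum_{j\in E}q_jx_j^2 \;\Big|\; Ax=b,\ x_D\ge0\Big\}.
$$

LO is the case $E=\emptyset$. A nonnegative variable with a quadratic cost is modelled by *duplicating* it: the original keeps the sign constraint and a copy carries the quadratic term.

Put $\mathcal X=\{x\mid Ax=b\}$ and $\mathcal S=\{c-A^Ty\mid y\in\mathbb R^m\}$. The optimality conditions are

$$
x\in\mathcal X,\qquad s\in\mathcal S,\qquad s_E=-qx_E,\tag{2}
$$

$$
x_D\ge0,\qquad s_D\ge0,\qquad x_Ds_D=0.\tag{3}
$$

A pair satisfying (2) and (3) is called a *solution*. By convex quadratic duality, a solution exists as soon as (2) holds for some pair with $x_D,s_D\ge0$.

The difference of two pairs satisfying (2) has $\Delta x^T\Delta s=0$, so

$$
\Delta x_D^T\Delta s_D=\sum_{j\in E}q_j\Delta x_j^2\ge0.\tag{4}
$$

Hence, for any $d>0$ and any $t$, the square system consisting of (2) and $s_D+dx_D=t$ has exactly one solution.

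Let $\mathcal M$ be the affine set of all $(x_D,s_D)$ arising from (2). By (4), each point of $\mathcal M$ extends uniquely to a pair satisfying (2). The central path consists of the positive points of $\mathcal M$ with $x_Ds_D=\mu e$, $\mu>0$.

### 1.2. Tableaux and the circuit imbalance

For a basis $B$, let $T=A_B^{-1}A$ be the tableau, with rows indexed by $B$. Let $x^B\in\mathcal X$ and $s^B\in\mathcal S$ be the basic solutions, so that $x^B$ vanishes outside $B$ and $s^B$ vanishes on $B$. Then

$$
x\in\mathcal X\iff Tx=x^B_B,\qquad s\in\mathcal S\iff s-T^Ts_B=s^B.\tag{5}
$$

The *greedy basis* for an ordering of the indices consists of the columns that are independent of their predecessors. For this basis, $T_{ij}=0$ whenever $j$ precedes $i$.

The *circuit imbalance* $\kappa_A$ is the largest absolute value of an entry of a tableau, or $1$ if there are no rows. A nonzero vector of a subspace is *elementary* if its support is inclusion-minimal. We use two standard facts [3, 4, 5].

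- **(F1)** $\kappa_A$ is the least number $\ge1$ that bounds the absolute ratio of any two nonzero entries of an elementary vector of $\ker A$. The same is true for the row space of $A$. Also $\kappa_A\le\bar\chi_A\le n\kappa_A$.
- **(F2)** Every vector $u$ of a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors $g$ of that subspace, each satisfying $g_ju_j>0$ on its support.

By (F1), duplicating a variable does not change $\kappa_A$.

## 2. Infeasible full-Newton step IPM

In Sections 2.1, 2.2 and 3.1, the letters $x,s$ denote the components in $D$.

### 2.1. The perturbed problems and their central paths

Given $\zeta>0$ and any $(\bar x,\bar s)\in\mathcal M$, define

$$
\mathcal M_\nu=\mathcal M+\nu(\zeta e-\bar x,\ \zeta e-\bar s),\qquad 0<\nu\le1.
$$

This set does not depend on the choice of $(\bar x,\bar s)$. For LO it describes the perturbed problems of [2, 13], whose residuals are $\nu r_b^0$ and $\nu r_c^0$.

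We put $\mu=\nu\zeta^2$ and measure the distance from the central path of $\mathcal M_\nu$ by $\delta=\|xs/\mu-e\|$. The starting point $x=s=\zeta e$, with $\nu=1$, has $\delta=0$.

### 2.2. Search directions and the adaptive update

For a positive $(x,s)\in\mathcal M_\nu$, the Newton direction is the unique solution of

$$
(x+\Delta x,\ s+\Delta s)\in\mathcal M_{(1-\theta)\nu},\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs.
$$

It is affine in $\theta$. With $v=\sqrt{xs/\mu}$, $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, we have

$$
d_x+d_s=(1-\theta)v^{-1}-v,\qquad \Delta x\Delta s=\mu d_xd_s.
$$

We choose the largest $\theta\in[0,1/(10\sqrt n)]$ such that

$$
\|d_x\|^2+\|d_s\|^2\le\tfrac1{16}.\tag{6}
$$

We then take the full step and multiply $\nu$ and $\mu$ by $1-\theta$.

### 2.3. Restricting and splitting a subproblem

Until the proof of Theorem 3.11, assume that $(P)$ has a solution and that a number $M\ge\max\{10,n\kappa_A\}$ is known. Set

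$$
h=\lceil\log_2(n+2)\rceil,\quad \Lambda=M^{11},\quad H=2\Lambda^{2h},\quad R=H^3,\quad K=2M^2R.
$$

Thus $\log K=O(\log n\log M)$.

A *subproblem* $\Pi$ is a problem of the form $(P)$ on a subset $V$ of the indices, with circuit imbalance at most $\kappa_A$. Its indices keep their types and coefficients $q_j$. It has its own affine spaces $\mathcal X_\Pi,\mathcal S_\Pi$ and need not be solvable. A cell $(\xi,\eta)$ is an *error* of $\Pi$ if every solution $(x^*,s^*)$ of $(P)$ satisfies

$$
\operatorname{dist}(x_V^*,\mathcal X_\Pi)\le\xi,\qquad \operatorname{dist}(s_V^*,\mathcal S_\Pi)\le\eta.
$$

**Restriction.** Let $V$ be partitioned into $F,U,Z$, and let *estimates* $\hat s_F$ and $\hat x_Z$ be given. Take the greedy basis $B$ of $\Pi$ for an ordering in which $F$ comes first, then $U$, then $Z$. Put $J=B\cap U$. The restriction of $\Pi$ to $U$ has the affine spaces

$$
\mathcal X'=\{z\mid T_{J,U}z=x^B_J-T_{J,Z}\hat x_Z\},\qquad
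\mathcal S'=\{s^B_U+T_{B\cap F,U}^T\hat s_{B\cap F}+T_{J,U}^Ty\mid y\in\mathbb R^J\}.
$$

**Splitting.** Let $(\xi,\eta)>0$ be an error of $\Pi$. To *split* $\Pi$ at this cell, divide $\mathcal X_\Pi$ by $\xi$, divide $\mathcal S_\Pi$ by $\eta$, and replace $q$ by $q\xi/\eta$. Let $\mathcal M$ refer to this normalized problem, and proceed as follows.

1. Compute the point $(\bar x,\bar s)\in\mathcal M$ with $\bar x+\bar s=0$. The splitting *fails* if $\|\bar x\|_\infty>K^2$.
2. Apply the steps of Section 2.2 to $\mathcal M+3M(e,e)$, with $\zeta=K^3$, until $\mu\le M^6$. The splitting fails if this takes more than $\lceil17\sqrt n(1+6\log K)\rceil$ steps. Otherwise it *succeeds*.
3. Let $(x,s)$ be the last iterate. Call a linear index $j$ *back* if $s_j\ge x_j$, and *front* otherwise.
4. Subtract $3M(e,e)+\nu((\zeta-3M)e-\bar x,(\zeta-3M)e-\bar s)$ from $(x,s)$. This gives a point of $\mathcal M$; extend it to a pair $(\tilde x,\tilde s)$ satisfying (2). Return the estimates $(\hat x_j,\hat s_j)=(\xi\tilde x_j,\eta\tilde s_j)$ for quadratic $j$, and $(0,0)$ for linear $j$.

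We also split at cells with zero entries, in two situations:

- There is no quadratic index, $0\in\mathcal X_\Pi$ if $\xi=0$, and $0\in\mathcal S_\Pi$ if $\eta=0$.
- The cell is $(0,0)$, a ratio $\eta/\xi=\lambda$ is prescribed, and the subproblem has $0\in\mathcal M$.

In both situations, replace the zeros by positive numbers, in the prescribed ratio if there is one. The normalized set $\mathcal M$, and hence the run, does not depend on these numbers. The result is defined as the limit when they tend to zero.

### 2.4. Description of the algorithm

For $j\in D$ the algorithm keeps bounds $\alpha_j,\beta_j\in[0,\infty]$ such that $x_j^*\le\alpha_j$ and $s_j^*\le\beta_j$ for every solution. The set $D$ is ordered so that $\alpha$ is nonincreasing and $\beta$ is nondecreasing.

A major iteration has two stages. They record new bounds, which take effect only when the major iteration ends.

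**Stage 1: removing the quadratic indices.** Start with $\Pi=(P)$ and error $(0,0)$. A subproblem without quadratic indices is passed to Stage 2. Otherwise, let $(\xi_0,\eta_0)$ be its error and let $\lambda$ be a median of its coefficients $q_j$. Put

$$
\sigma_0=\max\{\xi_0,\eta_0/\lambda\},\qquad \tau_j=\min\{\alpha_j,\beta_j/\lambda\}.
$$

For finite $\sigma\ge\sigma_0$, let $\Pi_\sigma$ be the restriction, with zero estimates, that removes the linear indices with $\tau_j\le\sigma$. Such an index goes to $Z$ and is called back if $\lambda\alpha_j\le\beta_j$. Otherwise it goes to $F$ and is called front.

Solve (2) for $\Pi_\sigma$ together with $s_j+\lambda x_j=0$ on its linear indices. Let $\rho(\sigma)$ be the largest $|x_j|$ over those indices, or $0$ if there are none.

For $\xi\ge\sigma$, let $\mathrm{Test}(\sigma,\xi)$ be the splitting of $\Pi_\sigma$ at $3M(\xi,\lambda\xi)$. The call $\mathrm{Test}(0,0)$ is declared a failure if $\rho(0)>0$.

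If $\mathrm{Test}(\sigma_0,\sigma_0)$ succeeds, select it. Otherwise do the following.

1. List $\sigma_0$, the larger values $\tau_j$, and $\infty$, counting $\infty$ as a success. By bisection, find neighbors $\sigma<\sigma'$ such that $\mathrm{Test}(\sigma,\sigma)$ fails and $\mathrm{Test}(\sigma',\sigma')$ succeeds.
2. Run $\mathrm{Test}(\sigma,\max\{\sigma,M^{-i}\rho(\sigma)\})$ for $i=0,\dots,I$, where $I=\lceil\log_M(3MK^2)\rceil=O(\log n)$.
3. Select the successful test with the smallest $\xi$.

For the selected test, record $x_j^*\le3M^8\xi$ for the back indices and $s_j^*\le3M^8\lambda\xi$ for the front indices. Then treat two restrictions of $\Pi$ recursively, using the estimates of this test and zero estimates for all linear indices.

- The *front child* keeps the front indices and the quadratic indices with $q_j<\lambda$. All others go to $Z$. It is assigned the error $(9M^9\xi,\ 3M\eta_0)$.
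- The *back child* keeps the back indices and the quadratic indices with $q_j>\lambda$. All others go to $F$. It is assigned the error $(3M\xi_0,\ 9M^9\lambda\xi)$.

The number of quadratic indices is at least halved each time, so the recursion has at most $h$ levels.

**Stage 2: the linear subproblems.** Let $\Pi$ have no quadratic indices and error $(\xi_0,\eta_0)$. Let $B$ be its greedy basis for the ordering of $D$. Call a cell $(\xi,\eta)\ge(\xi_0,\eta_0)$ *admissible* if every index $j$ of $\Pi$ satisfies

$$
|x_j^B|>2MR\xi\ \Rightarrow\ \beta_j\le\eta,\qquad |s_j^B|>2MR\eta\ \Rightarrow\ \alpha_j\le\xi.\tag{7}
$$

Since $x_j^Bs_j^B=0$, each $j$ imposes one condition of the form "$\xi\ge a_j$ or $\eta\ge a_j'$". All large cells are admissible. Consequently there are between $1$ and $n+1$ minimal admissible cells, and every admissible cell lies above one of them.

Number the minimal cells $(\xi_l,\eta_l)$ so that $\xi_l$ decreases and $\eta_l$ increases. Arrange them in a balanced binary search tree, which has at most $h$ levels. Place all indices of $\Pi$ at the root. At a node $l$ of depth $k\ge0$, put $(\xi,\eta)=\Lambda^k(\xi_l,\eta_l)$ and do the following.

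1. Among the indices at this node, call $j$ front if $|x_j^B|>2MR\xi_l$, and back if $|s_j^B|>2MR\eta_l$. Let $U$ contain the others.
2. Let $F$ consist of the front indices just found and of the indices that left the path to this node as front indices. Define $Z$ likewise from back indices.
3. Restrict $\Pi$ to $U$ with zero estimates, and split the result at $3M(\xi,\eta)$. This labels the indices in $U$.
4. Record $s_j^*\le\Lambda\eta$ for the front indices and send them to the subtree of smaller $l$. Record $x_j^*\le\Lambda\xi$ for the back indices and send them to the subtree of larger $l$.

In either stage, the subproblems split at the same depth have disjoint index sets. They are processed side by side. An *iteration* means one full-Newton step for each of them, which is one block-diagonal Newton system with at most $n$ variables.

---

**Figure 1: The Algorithm**

---

**Input:** the data of $(P)$ and the parameter $M$.

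**begin**

&emsp;$\alpha_j:=\infty$, $\beta_j:=\infty$ for all $j\in D$;

&emsp;**while** some $j$ has $\alpha_j>0$ and $\beta_j>0$ **do**

&emsp;&emsp;perform Stage 1 and Stage 2;

&emsp;&emsp;lower $\alpha_j,\beta_j$ to the best bounds recorded in these stages;

&emsp;&emsp;replace each $(\alpha_j,\beta_j)$ by a maximal pair $(\alpha_i,\beta_i)\ge(\alpha_j,\beta_j)$;

&emsp;&emsp;reorder $D$;

&emsp;**return** $D_1=\{j\mid\beta_j=0\}$ and $D_2=D\setminus D_1$;

**end**

---

Distinct maximal pairs are incomparable, so the required ordering of $D$ always exists.

## 3. Analysis of the algorithm

### 3.1. The full-Newton step and the adaptive update

The order $\sqrt n$ obtained here is known for other infeasible-start schemes [9, 18]. We prove it for the present step because Section 2.3 uses that step with quadratic terms.

**Lemma 3.1.** *If $\delta\le1/20$, then $\theta>0$, the new iterate is positive, and it satisfies $\delta\le1/20$. Moreover $\|d_x+d_s\|\le1/6$, and (6) is an equality unless $\theta=1/(10\sqrt n)$.*

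*Proof.* We have $\|v^{-1}-v\|\le\delta/\sqrt{1-\delta}<1/19$ and $\|v^{-1}\|\le\sqrt{20n/19}$. This gives $\|d_x+d_s\|\le1/6$.

For $\theta=0$, (4) gives $d_x^Td_s\ge0$, so the left side of (6) is below $1/19^2$. The claims about $\theta$ follow by continuity.

For $0\le t\le1$,

$$
(x+t\Delta x)(s+t\Delta s)=(1-t)xs+t(1-\theta)\mu e+t^2\mu d_xd_s.
$$

This is positive because $\|d_xd_s\|\le1/32$ and $1-\theta\ge0.9$. Hence the new iterate is positive, and its proximity is at most $1/(32\cdot0.9)<1/20$. □

**Lemma 3.2.** *Suppose that a solution satisfies $\|x^*+s^*\|_\infty\le\zeta$. Then after $k$ steps $\nu\le\exp(1-k/(17\sqrt n))$.*

*Proof.* Scale so that $\zeta=1$ and $\mu=\nu$. Put $p=e-x^*$, $r=e-s^*$ and $\Psi=r^Tx+p^Ts$. Then $0\le p,r\le e$ and $p+r\ge e$, so initially $\Psi\ge|D|$.

The point $(x^\nu,s^\nu)=(x^*+\nu p,s^*+\nu r)$ lies in $\mathcal M_\nu$. It satisfies $x^\nu,s^\nu\ge\nu e$ and $(x^\nu)^Ts^\nu\le\nu|D|$. Applying (4) to this point and the iterate gives

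$$
\nu e^T(x+s)\le x^Ts+\nu|D|\le2.05\,\nu|D|.
$$

Thus $\Psi$ never exceeds its initial value by more than $1.05n$.

The vector $(\Delta x+\theta\nu p,\Delta s+\theta\nu r)$ is parallel to $\mathcal M$. Applying (4) to it and dividing by $\theta\nu$ yields

$$
\Psi^+-\Psi+\theta\nu n\ \ge\ -d_x^Td_s/\theta,\tag{8}
$$

where $\Psi^+$ is the value after the step.

Let $\Theta\le\log(1/\nu)$ be the sum of the $k$ values of $\theta$. At most $10\sqrt n\,\Theta$ steps have $\theta=1/(10\sqrt n)$. For these steps $d_x^Td_s\le\|d_x+d_s\|^2/4\le1/144$.

For each of the remaining $k'$ steps,

$$
-d_x^Td_s\ge\tfrac12\left(\tfrac1{16}-\tfrac1{36}\right)>\tfrac1{60}.
$$

The products $\theta\nu$ sum to at most $1$. Summing (8) over all steps therefore gives

$$
{\sum}'\frac1\theta\le60\left(2.05n+\tfrac{100}{144}n\Theta\right)\le43n(\Theta+3),
$$

where the primed sum runs over the $k'$ remaining steps. By the Cauchy–Schwarz inequality, $k'^2\le43n\Theta(\Theta+3)$. Hence $k\le10\sqrt n\,\Theta+7\sqrt n(\Theta+1.5)\le17\sqrt n(\Theta+1)$. □

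**Corollary 3.3.** *Consider LO under the hypothesis of Lemma 3.2. Let $C=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}\ge\varepsilon$. The steps of Section 2.2 reach an $\varepsilon$-solution in at most $17\sqrt n\,(2+\log(C/\varepsilon))$ iterations.*

*Proof.* The residual norms and $x^Ts$ are at most $1.05\,\nu C$. Apply Lemma 3.2. □

### 3.2. Restrictions and splittings

**Lemma 3.4.** *A restriction has circuit imbalance at most $\kappa_A$. For $x\in\mathcal X_\Pi$ and $s\in\mathcal S_\Pi$,*

$$
\operatorname{dist}(x_U,\mathcal X')\le M\|x_Z-\hat x_Z\|_\infty,\qquad
\operatorname{dist}(s_U,\mathcal S')\le M\|s_F-\hat s_F\|_\infty.\tag{9}
$$

*Suppose also that $(\xi,\eta)$ is an error of $\Pi$, and that all solutions of $(P)$ satisfy $\|x_Z^*-\hat x_Z\|_\infty\le\xi$ and $\|s_F^*-\hat s_F\|_\infty\le\eta$. Then $3M(\xi,\eta)$ is an error of the restriction.*

*Proof.* A pivot inside $T_{J,U}$ is also a pivot of $T$. So every tableau of the restriction is a submatrix of a tableau of $\Pi$.

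Since $B$ is greedy, $T_{J,F}=0$ and $T_{B\cap Z,U}=0$. By (5), adding $T_{J,Z}(x_Z-\hat x_Z)$ to the components of $x_U$ in $J$ gives a point of $\mathcal X'$. Likewise, subtracting $T_{B\cap F,U}^T(s-\hat s)_{B\cap F}$ from $s_U$ gives a point of $\mathcal S'$. This proves (9).

For the last claim, apply (9) to points within $\xi$ of $x_V^*$ and within $\eta$ of $s_V^*$, and use $1+2M\le3M$. □

**Lemma 3.5.** *Let $u$ lie in the kernel and $w$ in the row space of the matrix of a subproblem, and let $a,a'\ge0$. Suppose that no index $j$ has $u_jw_j>0$, $|u_j|>a$ and $|w_j|>a'$. Then every index $i$ has $|u_i|\le Ma$ or $|w_i|\le Ma'$.*

*Proof.* Suppose both inequalities fail at $i$. Some term $g$ in the decomposition (F2) of $u$ has $|g_i|\ge|u_i|/n$. By (F1), $|u_j|\ge|g_j|>a$ throughout the support of $g$. In the same way, $w$ has a term $g'$ with $g_i'\ne0$ and $|w_j|>a'$ throughout its support.

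Since $g^Tg'=0$ and $g_ig_i'\ne0$, some $j$ has $g_jg_j'>0$. This index contradicts the hypothesis. □

**Lemma 3.6.** *Suppose a splitting at an error $(\xi,\eta)$ succeeds, and put $\lambda=\eta/\xi$. Every solution of $(P)$ satisfies*

- *$|x_j^*-\hat x_j|\le M^7\xi$ for back indices and for quadratic indices with $q_j\ge\lambda$;*
- *$|s_j^*-\hat s_j|\le M^7\eta$ for front indices and for quadratic indices with $q_j\le\lambda$.*

*Proof.* Cells with zero entries follow by taking limits, so normalize to $\xi=\eta=1$.

The last iterate has $0.85M^6\le x_js_j\le1.05M^6$. Also $\nu\zeta\le M^6/K^3\le1/2$. Hence $(\tilde x,\tilde s)$ is within $3M+1$ of $(x,s)$ on the linear indices.

Choose $p,r$ of $\infty$-norm at most $1$ with $x_V^*+p\in\mathcal X_\Pi$ and $s_V^*+r\in\mathcal S_\Pi$. Put

$$
u=\tilde x-x_V^*-p,\qquad w=\tilde s-s_V^*-r.
$$

On linear indices, $u_j$ is within $4M$ of $x_j-x_j^*$, and $w_j$ is within $4M$ of $s_j-s_j^*$. On quadratic indices,

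$$
w_j+r_j=-q_j(u_j+p_j).\tag{10}
$$

We check the hypothesis of Lemma 3.5 for $(a,a')=(M^5,8M)$. It holds at quadratic indices by (10). At a linear index, $u_j>a$ and $w_j>a'$ would give $x_js_j>4M(M^5-4M)>1.05M^6$. Similarly, $u_j<-a$ and $w_j<-a'$ would give $x_j^*s_j^*>0$. Both are impossible. Thus every $i$ satisfies

$$
|u_i|\le M^6\quad\text{or}\quad|w_i|\le8M^2.\tag{11}
$$

Let $i$ be back. Then $s_i\ge0.9M^3$ and $x_i\le1.1M^3$. If $x_i^*>0$, then $s_i^*=0$, so $w_i\ge0.9M^3-4M>8M^2$. By (11), $x_i^*\le M^6+1.1M^3+4M\le M^7$.

Let $i$ be quadratic with $q_i\ge1$. Then (10) gives $|u_i+p_i|\le|w_i+r_i|$, so (11) implies $|\tilde x_i-x_i^*|\le M^7$.

The second assertion follows by exchanging the roles of $x$ and $s$. □

A *reference pair* for $\Pi$ at $(\xi,\eta)$ is a pair $(x',s')$ with the following properties:

- It satisfies (3) and $s_j'=-q_jx_j'$ on the quadratic indices.
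- $\operatorname{dist}(x',\mathcal X_\Pi)\le\xi$ and $\operatorname{dist}(s',\mathcal S_\Pi)\le\eta$.
- $x_j'\le K\xi$ and $s_j'\le K\eta$ on the linear indices.

**Lemma 3.7.** *If a reference pair exists at $(\xi,\eta)$, the splitting at that cell succeeds.*

*Proof.* A reference pair remains one at any larger cell, so we may normalize to $\xi=\eta=1$. Choose $p,r$ of $\infty$-norm at most $1$ with $x'+p\in\mathcal X_\Pi$ and $s'+r\in\mathcal S_\Pi$.

Solve (2) together with the condition $x''+s''=x'+p+s'+r$ on the linear indices. Put $u=x''-x'-p$ and $w=s''-s'-r$. Then $u_j=-w_j$ on linear indices, and (10) holds on quadratic indices. Lemma 3.5 with $a=a'=1$ gives $|u_j|=|w_j|\le M$ on linear indices.

From now on we consider only the linear components. We have found $(x'',s'')\in\mathcal M$ within $2M$ of $(x',s')$. Applying (4) to this point and $(\bar x,-\bar x)$ gives $\|2\bar x-x''+s''\|\le\|x''+s''\|$. Therefore

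$$
\|\bar x\|\le\|x''\|+\|s''\|\le2\sqrt n(K+2M)\le K^2,
$$

and step 1 does not fail.

The set $\mathcal M+3M(e,e)$ contains a point with all entries in $[1,2K]$. So the shifted problem has a solution $(x^\circ,s^\circ)$. Applying (4) to these two points gives $e^T(x^\circ+s^\circ)\le4nK^2\le\zeta$. By Lemma 3.2, step 2 does not fail. □

### 3.3. The effect of a major iteration

Fix one solution $(x^*,s^*)$, and let $\alpha,\beta$ be valid bounds at the start of a major iteration. Call a positive cell $(\xi,\eta)$ *good* if

$$
\alpha_j>\xi\ \text{ and }\ \beta_j>\eta\quad\Longrightarrow\quad x_j^*\le R\xi\ \text{ and }\ s_j^*\le R\eta\qquad(j\in D).
$$

Every cell above a good cell is good. The algorithm does not know which cells are good.

We say that $j$ is *settled at* $(\xi,\eta)$ if a bound $x_j^*\le\xi$ or $s_j^*\le\eta$, or a stronger one, has been recorded.

**Lemma 3.8.** *Stage 1 is well defined, and its errors and recorded bounds are valid. For every good cell $(\xi^*,\eta^*)$, it produces a linear subproblem with assigned error at most $\Lambda^h(\xi^*,\eta^*)$ such that all linear indices outside it are settled at $\Lambda^h(\xi^*,\eta^*)$.*

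*Proof.* Consider a subproblem with a valid error. By Lemma 3.4, $3M(\sigma,\lambda\sigma)$ is an error of $\Pi_\sigma$, so every test is made at an error. We use two facts.

**(a)** $\mathrm{Test}(\sigma,\xi)$ succeeds if $\xi\ge\rho(\sigma)$.

To see this, take the pair defining $\rho(\sigma)$ and set its linear components to zero. The result is a reference pair. In particular, a successful test is always found. Lemmas 3.4 and 3.6 then show that the recorded bounds and the errors of the children are valid.

**(b)** Suppose that $(t,\lambda t)$ is good, that $t\ge\sigma$, and that no $\tau_j$ of the subproblem lies in $(\sigma,t]$. Then $\mathrm{Test}(\sigma,\xi)$ succeeds for all $\xi\ge t$, and $\rho(\sigma)\le3MK^2t$.

Indeed, the linear indices of $\Pi_\sigma$ have $\alpha_j>t$ and $\beta_j>\lambda t$. So the fixed solution, restricted to $\Pi_\sigma$, is a reference pair. The bound on $\rho(\sigma)$ is the condition in step 1 of the successful splitting with $\xi=t$.

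We claim that the selected test has $\xi\le Mt$ whenever $t\ge\sigma_0$ and $(t,\lambda t)$ is good. This is clear if $\mathrm{Test}(\sigma_0,\sigma_0)$ succeeds. Otherwise, let $\sigma<\sigma'$ be the neighbors found by bisection. We have $t>\sigma$, since otherwise $(\sigma,\lambda\sigma)$ would be good and $\mathrm{Test}(\sigma,\sigma)$ would succeed by (b). There are three cases.

- If $t\ge\sigma'$, then $\xi\le\sigma'\le t$.
- If $t<\sigma'$ and $\rho(\sigma)\le t$, the test with $i=0$ succeeds by (a), so $\xi\le t$.
- If $t<\sigma'$ and $\rho(\sigma)>t$, then (b) gives $\rho(\sigma)\le M^It$. Some $i\le I$ has $t\le M^{-i}\rho(\sigma)\le Mt$, and that test succeeds by (b).

This proves the claim.

Now let a good cell $(\xi^*,\eta^*)$ lie above the error of the subproblem. If $\eta^*\le\lambda\xi^*$, the claim applies with $t=\xi^*$. The front child then has error at most $(9M^{10}\xi^*,3M\eta^*)\le\Lambda(\xi^*,\eta^*)$, and the back indices are settled at $\Lambda(\xi^*,\eta^*)$. If $\eta^*>\lambda\xi^*$, use $t=\eta^*/\lambda$ and the back child instead.

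The cell $\Lambda(\xi^*,\eta^*)$ is again good. Induction over at most $h$ levels completes the proof. □

**Lemma 3.9.** *All splittings in Stage 2 succeed, and the recorded bounds are valid. If a good cell $(\xi^*,\eta^*)$ lies above the error of $\Pi$, then every index of $\Pi$ is settled at $\Lambda^h(\xi^*,\eta^*)$.*

*Proof.* We show by induction on the depth $k$ that at a node $l$,

$$
\begin{aligned}
j\text{ back}&\ \Rightarrow\ x_j^*\le\Lambda^{k+1}\xi_l\ \text{ and }\ |x_j^B|\le2MR\xi_l,\\
j\text{ front}&\ \Rightarrow\ s_j^*\le\Lambda^{k+1}\eta_l\ \text{ and }\ |s_j^B|\le2MR\eta_l.
\end{aligned}\tag{12}
$$

Here the bounds on $x_j^*$ and $s_j^*$ hold for every solution.

For indices labelled in step 1, (12) follows from (7) and $x_j^Bs_j^B=0$. An index that left the path as a back index did so at a node $l'>l$ of smaller depth, where $\xi_{l'}<\xi_l$. Front indices are symmetric. With $(\xi,\eta)=\Lambda^k(\xi_l,\eta_l)$, the induction hypothesis therefore gives

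$$
x_Z^*\le\xi e,\qquad s_F^*\le\eta e,\qquad \|x^B_{U\cup Z}\|_\infty\le2MR\xi,\qquad \|s^B_{F\cup U}\|_\infty\le2MR\eta.
$$

By Lemma 3.4, $3M(\xi,\eta)$ is an error of the restriction. By (9), $\mathcal X'$ contains a vector of $\infty$-norm at most $(M+1)2MR\xi$, and similarly for $\mathcal S'$. In particular, cells with zero entries are covered by Section 2.3.

Translate $\mathcal X'$ and $\mathcal S'$, by at most $3M\xi$ and $3M\eta$, so that they contain $x_U^*$ and $s_U^*$. The translated LO problem has a solution, and hence it has an optimal basis. Its affine spaces contain vectors of $\infty$-norm at most $6M^2R\xi$ and $6M^2R\eta$. By (5), its optimal basic solutions are bounded by

$$
6M^3R\xi=3MK\xi\qquad\text{and}\qquad6M^3R\eta=3MK\eta.
$$

They form a reference pair at $3M(\xi,\eta)$. Lemmas 3.7 and 3.6 now give success and (12), because $3M^8\le\Lambda$.

Next we show that $(\xi^*,\eta^*)$ is admissible. Suppose that $\beta_j>\eta^*$. Then $j$ and all later indices $i$ have $\beta_i>\eta^*$. Each of them has $x_i^*\le R\xi^*$, either because $\alpha_i\le\xi^*$ or because the cell is good.

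If $j\notin B$, then $x_j^B=0$. If $j\in B$, row $j$ of the greedy tableau involves only $j$ and later indices. Applying (5) to a point of $\mathcal X_\Pi$ within $\xi^*$ of $x_V^*$ gives

$$
|x_j^B|\le M(R+1)\xi^*\le2MR\xi^*.
$$

Similarly, if $\alpha_j>\xi^*$, then $j$ and all earlier indices $i$ have $s_i^*\le R\eta^*$. Column $j$ of the tableau then gives $|s_j^B|\le2MR\eta^*$. This proves (7).

So $(\xi^*,\eta^*)\ge(\xi_l,\eta_l)$ for some $l$. On the path from the root to $l$, inclusive, every index is labelled back at some $l'\ge l$ or front at some $l'\le l$. The recorded bounds settle it at $\Lambda^h(\xi_l,\eta_l)$. □

### 3.4. Iteration bound

**Lemma 3.10.** *The algorithm in Figure 1 stops after at most $2n+1$ major iterations. Every solution then satisfies $s^*_{D_1}=0$ and $x^*_{D_2}=0$.*

*Proof.* Let $\alpha^+,\beta^+$ be the bounds after a major iteration. They are valid by Lemmas 3.8 and 3.9. The same lemmas show that, for every good cell $(\xi,\eta)$ and every $j\in D$,

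$$
\alpha_j^+\le\Lambda^{2h}\xi\quad\text{or}\quad\beta_j^+\le\Lambda^{2h}\eta.\tag{13}
$$

The replacement by maximal pairs preserves (13), because it creates no new pair.

Let $X$ be the union of the intervals $[x_i^*/H^2,x_i^*]$ over all $i\in D$ with $x_i^*>0$. Define

$$
\varphi(a)=\frac1{\log H}\int_{X\cap(0,a]}\frac{dt}t,
$$

and define $\psi$ in the same way from $s^*$. Both functions are nondecreasing. They satisfy $\varphi(Ha)\le\varphi(a)+1$ and $\psi(Ha)\le\psi(a)+1$. By complementarity, $\varphi(\infty)+\psi(\infty)\le2n$.

Call $j$ *open* if $\alpha_j>0$ and $\beta_j>0$. Let $\Phi$ be the largest value of $\varphi(\alpha_j)+\psi(\beta_j)$ over the open indices.

Suppose $j$ is open after the major iteration. Choose a finite $\Omega>0$ above all entries of $x_D^*$ and $s_D^*$, and put $a=\min\{\alpha_j^+,\Omega\}$ and $a'=\min\{\beta_j^+,\Omega\}$. Since $H=2\Lambda^{2h}$, (13) shows that $(a/H,a'/H)$ is not good.

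Hence some $i$ has $\alpha_i>a/H$ and $\beta_i>a'/H$, together with $x_i^*>H^2a$ or $s_i^*>H^2a'$. This index was open before the major iteration. In the first case, $[x_i^*/H^2,x_i^*]\subset(a,\alpha_i]$, so

$$
\varphi(\alpha_j^+)=\varphi(a)\le\varphi(\alpha_i)-2,\qquad \psi(\beta_j^+)=\psi(a')\le\psi(\beta_i)+1.
$$

The second case is symmetric.

Thus $\Phi$ falls by at least $1$ in every major iteration that leaves an open index. Since $0\le\Phi\le2n$, the bound follows. The last assertion follows from the validity of the bounds. □

We can now prove the main result.

**Theorem 3.11.** *Let $b$, $c$ and $q>0$ be arbitrary real vectors for which $(P)$ has an optimal solution. An exact solution of (2) and (3) can be computed in*

$$
O\big(n^{3/2}\log^3n\,\log(n\kappa_A)\big)
$$

*iterations. Each iteration is a full-Newton step on a block-diagonal auxiliary problem with at most $2n$ variables. The total number of real operations is at most $O(n^3)$ times this bound. Neither $\kappa_A$ nor a bound on a solution has to be known.*

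*Proof.* First suppose that $M\ge\max\{10,2n\kappa_A\}$ is given.

Stage 1 has at most $h$ levels, with $O(\log n)$ tests per subproblem. Stage 2 has at most $h$ levels. A major iteration thus consists of $O(\log^2n)$ batches of splittings on disjoint index sets. Each batch takes $O(\sqrt n\log K)=O(\sqrt n\log n\log M)$ iterations. By Lemma 3.10, Figure 1 takes $O(n^{3/2}\log^3n\log M)$ iterations.

Each iteration costs $O(n^3)$ operations, and so does the preparation of a batch. For Stage 2, order the indices by their positions in the tree, listing the front indices, $U$ and the back indices in turn at each node. One greedy basis then serves all nodes of a given depth.

It remains to recover a solution. The linear system consisting of (2), $s_{D_1}=0$ and $x_{D_2}=0$ is consistent. By (4), it determines $x_E^*$ and $s_E^*$ uniquely. The set of solutions is therefore the product of the nonempty polyhedra

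$$
\{x\in\mathcal X\mid x_E=x_E^*,\ x_{D_2}=0,\ x_{D_1}\ge0\},\qquad
\{s\in\mathcal S\mid s_E=s_E^*,\ s_{D_1}=0,\ s_{D_2}\ge0\}.
$$

In the variables $x_{D_1}$ and $s_{D_2}$, respectively, these are in standard form. The elementary vectors of their equation systems come from elementary vectors of $\ker A$ and of the row space of $A$. By (F1), their circuit imbalances are at most $\kappa_A$.

Minimize the squared norm over each polyhedron. After duplicating the variables, this is a problem of the form $(P)$ with at most $2n$ variables. Run Figure 1 on it. The resulting linear system determines the quadratic copies, and hence the minimizer. Three runs in total thus give a solution.

If $\kappa_A$ is unknown, use the repeated squaring of [16] and try $M=10,10^2,10^4,\dots$. Abandon a guess if a required splitting fails, if Lemma 3.10's bound is exceeded, or if no pair satisfying (2) and (3) results. Every attempt obeys the above cost bound for its own $M$. The process stops with $\log M=O(\log(n\kappa_A))$, and the costs sum geometrically. □

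## 4. Consequences

We report no numerical experiments, and we have not tried to optimize the constants.

Let $\bar\chi_A^*$ be the infimum of $\bar\chi$ over all positive column scalings of $A$. By [3], a scaling with $\bar\chi\le n(\bar\chi_A^*)^3$ can be found in $O(m^2n^2+n^3)$ operations.

**Corollary 4.1.** *Let $q\ge0$, and suppose that*

$$
\min\Big\{c^Tx+\tfrac12\sum_jq_jx_j^2\;\Big|\;Ax=b,\ x\ge0\Big\}
$$

*has an optimal solution. After the above scaling, an exact primal-dual optimal solution is found in $O(n^{3/2}\log^3n\,\log(n\bar\chi_A^*))$ iterations.*

*Proof.* Scaling preserves separability. Duplicate the variables with $q_j>0$, and apply (F1) and Theorem 3.11. □

**Corollary 4.2.** *For a solvable LO problem, the optimal solution nearest to a given point is found within the same bound. The distance may be any diagonally weighted Euclidean norm.*

*Proof.* Compute a dual optimal slack $s^*$. The primal optimal set is obtained from the feasible set by deleting the variables with $s_j^*>0$. By (F1), deletion does not increase the circuit imbalance of the scaled matrix. Minimize the squared distance over this set by Theorem 3.11. □

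For LO with a known $\zeta$, we may alternate the iterations of Theorem 3.11 with those of Corollary 3.3. An $\varepsilon$-solution is then reached after

$$
O\left(\sqrt n\,\min\left\{1+\log\frac C\varepsilon,\ \ n\log^3n\,\log(n\kappa_A)\right\}\right)
$$

iterations. For $\varepsilon\le C/2$, this improves (1) by at least a factor of order $\sqrt n$. It also stays bounded as $\varepsilon\to0$.

If $A$ is totally unimodular, then $\kappa_A=1$. Every solvable separable convex quadratic problem over $A$ then takes $O(n^{3/2}\log^4n)$ iterations. So the number of real operations is polynomial in $n$ alone, as Végh [17] showed for network flows.

A nonseparable convex term $\frac12\sum_iq_i(Gx)_i^2$ is covered by adding the quadratic variables $z=Gx$. In that case, the bound involves the dimension and circuit imbalance of the enlarged constraint matrix.

## 5. Conclusions

We have replaced the accuracy-dependent bound of [2] by a bound for exact solutions that depends only on the constraint matrix. It holds for linear and separable convex quadratic objectives, whenever an optimum exists. The gain comes from treating many pairs of primal and dual scales in one major iteration, and from separating the quadratic coefficients by their medians.

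The analysis assumes exact real arithmetic, and the bound grows with $\log\kappa_A$. It is therefore not strongly polynomial for general matrices. We leave open whether the logarithmic factors in $n$ can be removed, and whether the factor $n^{3/2}$ can be reduced when $m$ is much smaller than $n$.
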